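# Posterior-to-Posterior Dynamics: Gram Transport with a Vanishing Floor Samples Low-Rank Adapters One Rank at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gram transport is a Langevin sampler for Bayesian low-rank adaptation in which each factor is preconditioned by a function of the other factor's Gram matrix, plus a floor $\varepsilon$. Its equilibrium is that of ordinary Langevin dynamics, so any difference in their samples must arise before equilibrium. We determine what the continuous-time sampler produces there as $\varepsilon\to0$, with initial Gaussian jitter of variance $\varepsilon^b$, $0<b\le1$. We allow any number of layers, rank budgets at least two below the layer dimensions, and any smooth bounded loss whose first two derivatives grow at most polynomially. On the time scale $\log(1/\varepsilon)$, the sampler follows a deterministic schedule in which each layer gains one rank at a time. Between jumps, the weight update converges in law to the exact posterior of the smaller adapter with the current ranks. Thus a single layer started near zero visits the posteriors of rank $0,1,\dots,r$ in order. No convexity, isometry or genericity is assumed. The schedule is set by Lyapunov exponents, which we bound independently of the loss, temperature and prior precision. From a rank-deficient start there is a cutoff in total variation. For $n\times n$ layers with $r\ll n$, it occurs near time $b\log(1/\varepsilon)/(2n)$.

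## 1 Introduction

Low-rank adaptation (LoRA) fine-tunes a frozen network by adding a product $X=BA$ to selected weight matrices (Hu et al., 2022). Bayesian versions place a posterior on the factors (Yang et al., 2024; Wang et al., 2024). FB-LoRA (Anonymous, 2026) samples such a posterior by *Gram transport*, a diffusion in which the mobility of each factor depends only on the other factor. Its authors report that it preserves pretrained capabilities far better than Langevin dynamics with identity mobility.

The two samplers have the same invariant law, so an explanation has to describe the law at finite times. The FB-LoRA analysis shows that weak singular modes receive relatively little instantaneous noise. It does not identify the distribution that the retained adapters follow, or say how long weak modes stay weak.

We answer both questions in the limit of a small spectral floor. Without the floor, Gram transport multiplies the stacked factors by a random matrix of determinant one. It therefore preserves their rank, and at each rank it samples the posterior of that rank. With a small floor and jitter, unused modes grow exponentially and enter the model one after another. Under the assumptions of Section 3.1 we prove three results:

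- **An exact transient law.** At each time on the logarithmic scale, apart from finitely many deterministic jumps, the weight update converges to the posterior with the current ranks. Samples at distinct times become independent.
- **A clock that barely depends on the data.** For an $n\times n$ layer with budget $r<n/64$, every unused mode grows at a rate within $8\sqrt{nr}$ of $n$, whatever the loss and temperature.
- **Ensembles and mixing.** A time average is a model average over ranks, weighted by the durations of the stages. From a rank-deficient start, convergence to the full posterior has a cutoff at the last jump.

## 2 Related Work

**Sampling low-rank adapters.** The target, the sampler and its invariance are due to Anonymous (2026), whose guarantee has rate $\varepsilon\lambda e^{-\beta}$ for prior precision $\lambda$ and inverse temperature $\beta$. Sun et al. (2026) prove Poincaré inequalities for regularized LoRA losses, with constants exponential in the inverse temperature. These results bound the distance to equilibrium. Ours identify the law while the total variation distance is still close to one, and show that the mixing time grows only logarithmically in $1/\varepsilon$.

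**Incremental learning.** Gradient flow from a small initialization often moves between saddles of increasing rank (Li et al., 2021; Jacot et al., 2021). Whole trajectories are understood for diagonal linear networks (Pesme & Flammarion, 2023), matrix sensing under restricted isometry (Jin et al., 2023), and explicitly solvable linear networks (Martin et al., 2026). Corlouer et al. (2026) study gradient noise in this regime for deep linear networks. The closest result for nonlinear networks is that of Boix-Adserà et al. (2023). It requires diagonal weights and three assumptions on the trajectory: nondegeneracy, strict local minimality and robustness. We borrow from this literature the use of piecewise linear logarithmic magnitudes. Our theorem concerns a different dynamics, whose stages are posterior distributions. It covers full matrix factors in nonlinear networks with no assumption on the trajectory.

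**Invariant sets and random matrix products.** Multiplicative gradient noise can attract training toward simpler subnetworks (Chen et al., 2023). For Gram transport the low-rank sets are repelling. Our use of transverse growth rates to exclude them from limiting occupation measures follows stochastic persistence theory (Benaïm, 2018; Hening & Nguyen, 2018). Distinctness of the rates rests on Guivarc'h & Raugi (1985) and Gol'dsheid & Margulis (1989). The bound on the rates uses the method of Davies (1992), in the spirit of the relations between speed, volume growth and spectral radius for random walks (Guivarc'h, 1980).

## 3 Main Results: The Transient Law of Gram Transport

### 3.1 Posteriors of every rank and the sampler

For layers $\ell=1,\dots,L$ of size $m_\ell\times n_\ell$, write $P_\ell=B_\ell$, $Q_\ell=A_\ell^\top$ and

$$Z_\ell=\begin{pmatrix}P_\ell\\ Q_\ell\end{pmatrix},\qquad X_\ell=P_\ell Q_\ell^\top,\qquad N_\ell=m_\ell+n_\ell .$$

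Let $\mathbf r=(r_\ell)$ be the rank budgets. A *profile* is an integer vector $k$ with $0\le k_\ell\le r_\ell$. On $E_k=\prod_\ell\mathbb R^{N_\ell\times k_\ell}$ define

$$U(Z)=\beta R(X)+\tfrac\lambda2\|Z\|^2,\qquad \pi_k(dZ)\propto e^{-U(Z)}dZ,\tag{1}$$

where $R$ is the empirical risk and $\beta,\lambda>0$. Let $\Pi_k$ be the law of $X=(X_\ell)$ under $\pi_k$. This is the posterior obtained by choosing ranks $k$ at the outset. States carry the Euclidean norm and linear maps the operator norm.

**Assumption 1.** *The risk $R$ is bounded and $C^\infty$, and its first two derivatives grow at most polynomially. The budgets satisfy $1\le r_\ell\le\min(m_\ell,n_\ell)-2$.*

The conditions on $R$ hold for the Brier loss of a network built from matrix products, softmax, GELU or SiLU, and normalizations with a positive stabilizer. They also hold for cross-entropy when a final normalization and a frozen output layer keep the logits bounded.

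Fix $c>0$, and let $g(s)=s/(1+s/c)$ and $f_\varepsilon=\varepsilon+g$. Gram transport is the diffusion on $E_{\mathbf r}$ given in each layer by

$$\begin{aligned}dP&=-\nabla_PU\,f_\varepsilon(Q^\top Q)\,dt+\sqrt2\,dW_P\,f_\varepsilon(Q^\top Q)^{1/2},\\ dQ&=-\nabla_QU\,f_\varepsilon(P^\top P)\,dt+\sqrt2\,dW_Q\,f_\varepsilon(P^\top P)^{1/2},\end{aligned}\tag{2}$$

with independent matrix Brownian motions. Fix any $\widehat Z\in E_{\mathbf r}$ and $b\in(0,1]$, and set

$$Z_0\sim\mathcal N(\widehat Z,\varepsilon^bI),\qquad k^0_\ell=\operatorname{rank}\widehat Z_\ell,\qquad T=\tfrac12\log(1/\varepsilon).\tag{3}$$

At a stationary point of $U$, such as a MAP estimate, the factors are balanced, so $k^0_\ell$ is also the rank of the update. In all limits below, everything except $\varepsilon$ is fixed.

### 3.2 The rank schedule

At $\varepsilon=0$, the solution of (2) can be written as $Z_t=G_tZ_0$, with $G_t\in\prod_\ell SL_{N_\ell}(\mathbb R)$ (Appendix A.1). Run this process on $E_k$ from $\pi_k$. In layer $\ell$, the flow induces a map

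$$H_t:\ \mathbb R^{N_\ell}/\operatorname{col}Z_{0,\ell}\longrightarrow\mathbb R^{N_\ell}/\operatorname{col}Z_{t,\ell}.$$

List its Lyapunov exponents in decreasing order as $\gamma_{\ell j}(k)$, for $k_\ell<j\le N_\ell$. They are the growth rates of infinitesimal extra columns. Lemma 1 shows that they are distinct and sum to zero.

Measure the singular values of the sampler on a logarithmic scale:

$$\psi_{\ell j}(Z)=\tfrac12\log\big(\varepsilon+\sigma_j(Z_\ell)^2\big),\qquad y^\varepsilon_{\ell j}(\tau)=\psi_{\ell j}(Z_{\tau T})/T,\qquad 1\le j\le r_\ell .$$

A *schedule* is an absolutely continuous path with $0\ge y_{\ell1}\ge\dots\ge y_{\ell r_\ell}\ge-1$ such that, for almost every $\tau$,

$$\dot y_{\ell j}=\begin{cases}0,&y_{\ell j}=0,\\ \gamma_{\ell j}(k(\tau)),&-1<y_{\ell j}<0,\\ \gamma_{\ell j}(k(\tau))^+,&y_{\ell j}=-1,\end{cases}\qquad k_\ell(\tau)=\#\{j:y_{\ell j}(\tau)=0\}.\tag{4}$$

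Its initial values are $y_{\ell j}(0)=0$ for $j\le k^0_\ell$ and $y_{\ell j}(0)=-b$ otherwise.

**Theorem 1** (Posterior-to-posterior dynamics)**.** *Under Assumption 1 and initialization (3), the following hold.*

1. *There is a unique schedule $y$. Its profile $k(\tau)$ increases from $k^0$ to $\mathbf r$ in finitely many jumps, and each jump raises the rank of each layer by at most one.*
2. *As $\varepsilon\to0$, $y^\varepsilon\to y$ in probability, uniformly on bounded intervals.*
3. *If $0<\tau_1<\dots<\tau_p$ are not jump times, then*

$$\big(X_{\tau_1T},\dots,X_{\tau_pT}\big)\ \Longrightarrow\ \Pi_{k(\tau_1)}\otimes\dots\otimes\Pi_{k(\tau_p)}.\tag{5}$$

For one layer and $\widehat Z=0$, the sampler therefore visits each of $\Pi_0,\dots,\Pi_r$ for a time of order $\log(1/\varepsilon)$.

The main difficulty lies at the transitions, where linearization fails and a new mode could linger at an intermediate size. We avoid following individual transitions. Reversibility gives compactness for any admissible loss. At a typical time, a mode that is small but has $y_{\ell j}=0$ would force $\sum_{i\le j}y_{\ell i}$ to increase. This is impossible, because that sum is already at its maximum.

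### 3.3 Loss-independent bounds on the clock

The exponents are defined through the posterior $\pi_k$, which may be sharply concentrated or multimodal. They nevertheless obey bounds that involve only dimensions.

**Theorem 2** (Universal growth rates)**.** *Under Assumption 1, fix a profile $k$ and a layer with $k_\ell<r_\ell$. Its leading exponent $\gamma=\gamma_{\ell,k_\ell+1}(k)$ satisfies*

$$\gamma\,(m_\ell+n_\ell-\gamma)\ \ge\ (m_\ell-k_\ell-2)(n_\ell-k_\ell-2).\tag{6}$$

*If $m_\ell=n_\ell=n$ and $r_\ell=r<n/64$, then*

$$|\gamma_{\ell j}(k)-n|\le8\sqrt{nr}\qquad\text{for all }k_\ell<j\le r.\tag{7}$$

The proof uses the divergence-free structure. Extra columns carried by the flow are reversible with respect to Lebesgue measure. A Hardy inequality forces them to spread, while the available volume limits their speed. For wide square layers the two constraints nearly coincide.

## 4 Consequences for Finite-Horizon Sampling

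**Corollary 1** (Ensembles average over ranks)**.** *In the setting of Theorem 1, for bounded continuous $\varphi$ and $0\le\tau_0<\tau_1$,*

$$\frac1T\int_{\tau_0T}^{\tau_1T}\varphi(X_t)\,dt\ \longrightarrow\ \int_{\tau_0}^{\tau_1}\Pi_{k(\tau)}(\varphi)\,d\tau\quad\text{in }L^2 .$$

Taking $\varphi$ to be a predictive probability identifies the prediction of the time-averaged ensemble. Each profile is weighted by the duration of its stage, whereas Bayesian model averaging would use its marginal likelihood.

**Corollary 2** (Retention and cutoff)**.** *In the setting of Theorem 1, suppose $k^0\ne\mathbf r$, and let $\tau_*$ be the last jump. The total variation distance between the law of $Z_{\tau T}$ and $\pi_{\mathbf r}$ tends to $1$ for $\tau<\tau_*$ and to $0$ for $\tau>\tau_*$. If all layers are $n\times n$ with budget $r<n/64$, every jump lies in*

$$\Big[\frac{b}{n+8\sqrt{nr}},\ \frac{b}{n-8\sqrt{nr}}\Big].$$

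For wide square layers, Gram transport thus samples the posterior at the ranks of its warm start until about time $b\log(1/\varepsilon)/(2n)$. It then passes through the remaining ranks within a relative window of order $\sqrt{r/n}$. The unused modes are released whether or not the data call for them.

**Comparison with identity mobility.** Take one layer, replace $f_\varepsilon$ by $1$, and keep (3). Along any times $t_\varepsilon\to t\in[0,\infty]$, the update converges to a constant if $t=0$. Otherwise ellipticity and ergodicity give a limit that almost surely has rank $r$. No stopping time chosen in advance therefore yields $\Pi_k$ with $0<k<r$.

**Scope.** These are limit theorems for the diffusion, with no convergence rate. How small $\varepsilon$ must be depends on the loss, temperature and dimensions. We make no claim about the Euler scheme or about the floor $0.05$ used in the FB-LoRA experiments. If the warm start has full rank, there is only one stage.

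## 5 Conclusion

With a vanishing floor and jitter, Gram transport samples the exact posteriors of successively larger adapters. This holds for nonlinear multilayer models under smoothness and growth conditions alone. It gives a precise sense in which the sampler protects unused directions. For wide square layers, it also shows that this protection ends at a time that is almost independent of the data.

## A Appendix

Constants $C$ do not depend on $\varepsilon$. We drop the layer index when a layer is fixed. The profile of a state is the vector of ranks of its layers.

### A.1 Gram transport as a matrix flow

Put $D_Q=(I+QQ^\top/c)^{-1}$, so that $g(Q^\top Q)=Q^\top D_QQ$, and define $D_P$ likewise. With independent matrix Brownian motions $W_1,W_2,W$, set

$$K=-\begin{pmatrix}0&\nabla_PU\,Q^\top D_Q\\ \nabla_QU\,P^\top D_P&0\end{pmatrix},\qquad J=\begin{pmatrix}\lambda I&\beta\nabla_XR\\ \beta\nabla_XR^\top&\lambda I\end{pmatrix},$$

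$$dM=\sqrt2\begin{pmatrix}0&dW_1D_Q^{1/2}\\ dW_2D_P^{1/2}&0\end{pmatrix}.$$

These coefficients depend on the state only through the matrices $Z_\ell Z_\ell^\top$. Since $\nabla_ZU=JZ$, equation (2) has the same generator as

$$dZ=\big((K-\varepsilon J)\,dt+dM\big)Z+\sqrt{2\varepsilon}\,dW.\tag{8}$$

We use this realization. Let $dG^\varepsilon=((K-\varepsilon J)dt+dM)G^\varepsilon$ with $G_0^\varepsilon=I$, and write $G=G^0$. Then

$$Z_t=G_t^\varepsilon\big(Z_0+\sqrt{2\varepsilon}\,\Xi_t^\varepsilon\big),\qquad \Xi^\varepsilon_t=\int_0^t(G^\varepsilon_s)^{-1}dW_s.\tag{9}$$

**Standard facts.** Let $\mu$ be a smooth positive measure on a connected manifold. Let $V_a$ be finitely many smooth vector fields that, with their iterated brackets, span every tangent space. Put $\Gamma(h)=\sum_a(V_ah)^2$.

- The minimal diffusion generated by $-\sum_aV_a^*V_a$ is $\mu$-symmetric. Its Dirichlet form is the closure of $\mathcal E(h)=\int\Gamma(h)\,d\mu$ on $C_c^\infty$. Its heat kernel is smooth and strictly positive (Hörmander, 1967; Bony, 1969).
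- Suppose $\mu$ is a probability measure and some proper smooth function has bounded $\Gamma$. Cutoffs of that function tend to one with vanishing energy, so the process is recurrent and does not explode (Fukushima et al., 2011, Theorem 1.6.3).
- In that case positivity of the kernel gives positive Harris recurrence and convergence to $\mu$ in total variation. The time-one law is continuous in total variation in the starting point, by Scheffé's lemma. The convergence is therefore locally uniform.

For $\varepsilon>0$ these facts apply on $E_{\mathbf r}$, where the mobility is bounded, elliptic and divergence-free.

**The process without a floor.** At $\varepsilon=0$, the noise fields add $ED_Q^{1/2}Q$ to $P$, or $ED_P^{1/2}P$ to $Q$, where $E$ runs over matrix units. Each field moves one block by an amount that depends only on the other. It is thus divergence-free and has no Itô correction, and the generator is $\sum_a(V_a^2-(V_aU)V_a)$.

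Since $D_P$ and $D_Q$ are invertible, these fields span all left multiplications by off-diagonal blocks. Such blocks generate $\mathfrak{sl}_N$. The connected group $\mathcal G=\prod_\ell SL_{N_\ell}(\mathbb R)$ acts transitively on the set $\Omega_k\subset E_k$ of states with full column rank. The function $\sum_{\ell:k_\ell>0}\log\operatorname{tr}\big(Z_\ell^\top Z_\ell+(Z_\ell^\top Z_\ell)^{-1}\big)$ is proper on $\Omega_k$. It has bounded $\Gamma$, because each field is left multiplication by a matrix of norm at most one. All three facts therefore apply to $(\Omega_k,\pi_k)$.

Fix $z_*\in\Omega_k$. If $Z_0=G_*z_*$, then $G_tG_*$ is a diffusion on $\mathcal G$ of the same form, symmetric for $e^{-U(Gz_*)}$ times Haar measure. It does not explode, since it solves a linear equation along $Z_t$. It too has a smooth positive kernel.

Finally, a state $z\in E_{\mathbf r}$ of profile $k$ has the form $z_\ell=\bar z_\ell O_\ell$, where $\bar z\in\Omega_k$ and $O_\ell$ has orthonormal rows. The floorless solution from $z$ is $(G_t\bar z)O$. Its update converges to $\Pi_k$, uniformly on compact sets of such states.

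### A.2 The transverse exponents

**Lemma 1.** *For every $k$ and $\ell$, the exponents $\gamma_{\ell j}(k)$ exist, are distinct, and sum to zero. For $1\le i\le d:=N_\ell-k_\ell$, both*

$$t^{-1}\log\|\wedge^iH_t\|\qquad\text{and}\qquad t^{-1}\log\|(\wedge^iH_t)w\|$$

*converge in probability to the sum of the largest $i$ exponents. The convergence is uniform over unit vectors $w$ and starting points in compact subsets of $\Omega_k$.*

*Proof.* **Existence.** Start from $\pi_k$. The drift $K$ has polynomial growth, the coefficients of $M$ are bounded, and $\pi_k$ has all moments. Itô's formula shows that $\sup_{t\le1}\log\|G_t^{\pm1}\|$ is integrable. The subadditive ergodic theorem gives deterministic exponents (Arnold, 1998). Since $\det G_t=1$,

$$|\det H_t|^2=\det(Z_0^\top Z_0)/\det(Z_t^\top Z_t).\tag{10}$$

The logarithm of this ratio is tight, so the exponents sum to zero.

**Distinctness.** Choose oriented orthonormal frames of the quotient spaces, measurably on $\Omega_k$ and smoothly near $z_*$. Let $\bar H_t\in SL_d(\mathbb R)$ be the matrix of $H_t$ divided by $(\det H_t)^{1/d}$. The stabilizer of $z_*$ acts on its quotient as all of $SL_d(\mathbb R)$. Hence $G\mapsto(Gz,\bar H)$ is a submersion for $(G,z)$ near $(I,z_*)$.

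Positivity and continuity of the kernel on $\mathcal G$ now give a ball $\mathcal B$ around $z_*$ and $\delta>0$ such that

$$\mathbb P_z\big((Z_1,\bar H_1)\in\cdot\,\big)\ge\delta\,\nu\otimes\rho\qquad(z\in\mathcal B).$$

Here $\nu$ is normalized volume on $\mathcal B$, and $\rho$ is normalized Haar measure on a neighborhood of $I$.

Split the chain at integer times as in Ney & Nummelin (1987). On each visit to $\mathcal B$, with probability $\delta$, draw the next state and matrix increment independently from $\nu$ and $\rho$, and otherwise use the residual kernel. The cycles between these regenerations are i.i.d. and have finite mean length. The product of the increments over a cycle has a density, because its last factor is an independent draw from $\rho$. It has a finite logarithmic moment, because an expected sum over a cycle equals the mean cycle length times the stationary expectation.

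For i.i.d. matrices in $SL_d(\mathbb R)$ with a finite logarithmic moment and Zariski dense support, the Lyapunov exponents are distinct (Guivarc'h & Raugi, 1985; Gol'dsheid & Margulis, 1989). A law with a density has Zariski dense support. The exponents of the cycle products are ours multiplied by the mean cycle length, so ours are distinct.

**Uniformity in $w$.** Start at $z_*$ and write $H_t=H_{1,t}H_1$. The law of $Z_1$ is absolutely continuous with respect to $\pi_k$, which gives the limit for the norms of $\wedge^iH_{1,t}$ and $\wedge^iH_t$. If $v$ is a top right singular vector of $\wedge^iH_{1,t}$, then

$$\|(\wedge^iH_t)w\|\ge\|\wedge^iH_{1,t}\|\,|\langle v,(\wedge^iH_1)w\rangle|.$$

Given $Z_1$, the vector $v$ is independent of $H_1$, and $\bar H_1$ has a density. Exterior powers are irreducible, so $H\mapsto\langle v,(\wedge^iH)w\rangle$ is a nonzero polynomial on $SL_d(\mathbb R)$ for all unit $v,w$. Compactness of the spheres gives

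$$\sup_{v,w}\mathbb P\big(|\langle v,(\wedge^iH_1)w\rangle|\le\eta\mid Z_1\big)\to0\qquad(\eta\to0).$$

Dominated convergence yields the limit uniformly in $w$.

**Uniformity in the start.** A compact set of starting points is contained in $\{G_*z_*\}$, with $G_*$ ranging over a compact subset of $\mathcal G$. The corresponding laws of $(G_tG_*)_{t\ge1}$ form a compact family in total variation. They are therefore uniformly absolutely continuous with respect to the law for $G_*=I$. The quotient maps induced by $G_*^{\pm1}$ are bounded, so both limits transfer uniformly. ∎

Define $\Lambda_{\ell j}(k)=\sum_{k_\ell<i\le j}\gamma_{\ell i}(k)$. A strictly decreasing sequence with sum zero has positive proper partial sums. Hence

$$\Lambda_{\ell j}(k)=0\ \text{ for }j\le k_\ell,\qquad\Lambda_{\ell j}(k)>0\ \text{ for }k_\ell<j\le r_\ell.\tag{11}$$

### A.3 Estimates from reversibility

We need a matrix Hardy inequality. For $p\ge j+2$, a positive semidefinite $j\times j$ matrix $\Sigma$, and $u\in C_c^\infty(\mathbb R^{p\times j})$,

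$$\int\operatorname{tr}(\nabla u\,\Sigma\,\nabla u^\top)\,dx\ge\frac{(p-j-1)^2}4\int\operatorname{tr}\big(\Sigma(x^\top x)^{-1}\big)u^2\,dx.\tag{12}$$

To prove it, put $F=x(x^\top x)^{-1}$. Direct differentiation gives $\operatorname{div}(F\Sigma)=(p-j-1)\operatorname{tr}(\Sigma(x^\top x)^{-1})$. Expand $\int\|(\nabla u+\frac{p-j-1}2uF)\Sigma^{1/2}\|_F^2\ge0$ and integrate the cross term by parts. This is valid because the singular set has codimension at least three and $\sigma_j(x)^{-2}$ is locally integrable.

**Lemma 2.** *Fix $\bar\tau>0$ and put $\bar T=\lceil(\bar\tau+1)T\rceil$. Let $o_i$ be the oscillation of $\psi_{\ell j}(Z_t)$ on $[i,i+1]$. Under (3), for small $\varepsilon$,*

$$\mathbb E\sum_{i<\bar T}o_i^2\le CT,\qquad\mathbb E\int_0^{\bar T}\|Z_t\|\,dt\le CT.$$

*Proof.* The initial law has relative entropy at most $CT$ with respect to $\pi=\pi_{\mathbf r}$. For any nonnegative path functional $\Phi$, the entropy inequality gives

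$$\mathbb E\Phi\le CT+\log\mathbb E_\pi e^\Phi.\tag{13}$$

**Oscillations.** For almost every state, $\sigma=\sigma_j(Z)$ is simple and positive. Let $u=(u_1,u_2)$ and $v$ be its singular vectors, so that $\nabla\sigma=uv^\top$, $Pv=\sigma u_1$ and $Qv=\sigma u_2$. Since $g(s)\le s$,

$$\Gamma(\sigma)\le\varepsilon+2\sigma^2|u_1|^2|u_2|^2\le\varepsilon+\frac{\sigma^2}2,\qquad\Gamma(\psi_{\ell j})\le\frac{\sigma^2(\varepsilon+\sigma^2/2)}{(\varepsilon+\sigma^2)^2}\le\frac12.$$

For a stationary symmetric diffusion and $\psi$ in its form domain, the decomposition of Lyons & Zheng (1988) reads

$$\psi(Z_t)-\psi(Z_0)=\tfrac12\mathsf M_t+\tfrac12\big(\mathsf M'_{\bar T-t}-\mathsf M'_{\bar T}\big).$$

Here $\mathsf M$ and $\mathsf M'$ are continuous martingales for the forward and reversed processes, and their brackets grow at rate $2\Gamma(\psi)$. It applies to the Lipschitz function $\psi_{\ell j}$, for which this rate is at most one.

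The oscillation $\omega$ of either martingale on a unit interval has conditional tail at most $2e^{-x^2/8}$. Thus $\mathbb E[e^{\omega^2/16}\mid\text{past}]\le3$. Successive conditioning and Cauchy–Schwarz give $\mathbb E_\pi\exp(\sum_io_i^2/16)\le3^{\bar T}$. Now apply (13).

**Size of the state.** We claim that, uniformly in $\varepsilon$,

$$\int\|Z\|h^2\,d\pi\le C_1\Big(\mathcal E(h)+\int h^2\,d\pi\Big).\tag{14}$$

Since $R$ is bounded and $f_\varepsilon\ge g$, it suffices to prove this for the Gaussian prior density $\phi$ with $\varepsilon=0$. Put $u=h\sqrt\phi$ and $\Sigma=g(Q^\top Q)$. Integration by parts in $P$ gives

$$\int\operatorname{tr}(\nabla_Ph\,\Sigma\nabla_Ph^\top)\phi=\int\operatorname{tr}(\nabla_Pu\,\Sigma\nabla_Pu^\top)+\int\Big(\frac{\lambda^2}4\operatorname{tr}(\Sigma P^\top P)-\frac{\lambda m}2\operatorname{tr}\Sigma\Big)u^2.$$

Use $\operatorname{tr}\Sigma\le rc$ and (12), and repeat with the factors exchanged. The right side of (14) then controls the integral of $h^2$ times

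$$\operatorname{tr}\big(g(Q^\top Q)P^\top P\big)+\operatorname{tr}\big(g(P^\top P)(Q^\top Q)^{-1}\big).$$

Let $s$ be the top eigenvalue of $P^\top P$, with unit eigenvector $v$, and let $x=v^\top\Sigma v$. Since $(Q^\top Q)^{-1}=\Sigma^{-1}-c^{-1}I$, the last display is at least

$$sx+g(s)/x-1\ge2\sqrt{sg(s)}-1.$$

For $s\ge c$ this is at least $\sqrt{2cs}-1$. The same argument for $Q$ proves (14).

By (14) and the Feynman–Kac formula, $\mathbb E_\pi\exp(C_1^{-1}\int_0^{\bar T}\|Z_t\|dt)\le e^{\bar T}$. Apply (13) again. ∎

### A.4 Growth near a state of lower rank

Fix $\ell$ and $j\le r_\ell$. Put $\Psi=\sum_{i\le j}\psi_{\ell i}$ and $\Delta_t=(\Psi(Z_t)-\Psi(Z_0))/t$.

**Lemma 3.** *Let $\mathcal C\subset E_{\mathbf r}$ be a compact set of states of profile $k$, and let $\eta>0$. For all sufficiently large $t$, the following holds along every sequence with $\varepsilon\to0$ and $z^\varepsilon\to z\in\mathcal C$:*

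$$\limsup\mathbb P_{z^\varepsilon}\big(\Delta_t<\Lambda_{\ell j}(k)-\eta\big)\le\eta.$$

*If also $\sigma_j(z_\ell^\varepsilon)^2/\varepsilon\to\infty$, then*

$$\limsup\mathbb P_{z^\varepsilon}\big(\Delta_t>\Lambda_{\ell j}(k)+\eta\big)\le\eta.$$

*Proof.* Fix $t\ge1$. The coefficients are locally Lipschitz and the limit equation does not explode. Thus $(G_t^\varepsilon,\Xi_t^\varepsilon)\to(G_t,\Xi_t)$ in probability, where $G$ is the floorless flow from $z$. This flow is independent of $W$.

If $j\le k_\ell$, then $t\Delta_t$ tends to $\sum_{i\le j}\log(\sigma_i(G_tz)/\sigma_i(z))$. This is tight as $t\to\infty$, uniformly on $\mathcal C$, which proves both claims.

Let $j>k_\ell$. The dynamics is invariant under right rotations, so we may assume that $z_\ell^\varepsilon$ has columns $\sigma_i^\varepsilon u_i^\varepsilon$ with orthonormal $u_i^\varepsilon$. Along a subsequence,

$$u_i^\varepsilon\to u_i,\qquad\sigma_i^\varepsilon\big/\sqrt{\varepsilon+(\sigma_i^\varepsilon)^2}\to\alpha_i\in[0,1].$$

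The vectors $u_1,\dots,u_{k_\ell}$ span $\operatorname{col}z_\ell$. Write $u_I=\bigwedge_{i\in I}u_i$ and $[p]=\{1,\dots,p\}$. If $|I|=j$ and $I\supseteq[k_\ell]$, then

$$\|(\wedge^jG_t)u_I\|=|\det H_t|^{-1}\,\|(\wedge^{j-k_\ell}H_t)u_{I\setminus[k_\ell]}\|.\tag{15}$$

By Lemma 1, this is $\exp(t\Lambda_{\ell j}(k)+o_{\mathbb P}(t))$, uniformly in $z\in\mathcal C$ and in the $u_i$.

**Lower bound.** The quantity $e^{\Psi(Z_t)}$ is at least the norm of the wedge of the first $j$ columns of $Z_{t,\ell}$. By (9), $e^{t\Delta_t}\ge F-o_{\mathbb P}(1)$ as $\varepsilon\to0$, where

$$F=\|G_tx_1\wedge\dots\wedge G_tx_j\|,\qquad x_i=\alpha_iu_i+\sqrt{2(1-\alpha_i^2)}\,\xi_i,$$

and $\xi_i$ is column $i$ of $\Xi_t$. Given $G$, the $\xi_i$ are independent centered Gaussians with covariance $\int_0^tG_s^{-1}G_s^{-\top}ds\succeq\theta I$. Here $\theta=\min_{s\le1}\|G_s\|^{-2}\le1$ does not depend on $t$, and $\log\theta$ is tight uniformly on $\mathcal C$.

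It follows that $\mathbb E[x_ix_i^\top\mid G]\succeq\theta u_iu_i^\top$. Since $F^2$ is a nonnegative quadratic form in each $x_i$,

$$\mathbb E[F^2\mid G]\ge\theta^j\|(\wedge^jG_t)u_{[j]}\|^2.$$

A nonzero nonnegative polynomial $\Phi$ of degree at most $2j$ in Gaussian variables satisfies $\mathbb P(\Phi\le\delta\,\mathbb E\Phi)\le C_j\delta^{1/(2j)}$ (Carbery & Wright, 2001). Apply this to $F^2$ given $G$, and use (15), to obtain the first claim.

**Upper bound.** Under the extra hypothesis, (9) and Weyl's inequality give $e^{\Psi(Z_t)}=(1+o_{\mathbb P}(1))\|\wedge^j(G_t^\varepsilon z^\varepsilon)\|$. Expanding by columns,

$$e^{t\Delta_t}\le(1+o_{\mathbb P}(1))\sum_{|I|=j}\frac{\prod_{i\in I}\sigma_i^\varepsilon}{\prod_{i\le j}\sigma_i^\varepsilon}\,\|(\wedge^jG_t^\varepsilon)u_I^\varepsilon\|.$$

Every ratio is at most one. If $I$ omits an element of $[k_\ell]$, the ratio is at most $\sigma^\varepsilon_{k_\ell+1}/\sigma^\varepsilon_{k_\ell}$, which tends to zero. The remaining terms are covered by (15). ∎

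### A.5 Proof of Theorem 1

**Step 1: The schedule.** Put $Y_{\ell j}=\sum_{i\le j}y_{\ell i}$. For any schedule, (4) and (11) give $\dot Y_{\ell j}\ge0$. Since $Y_{\ell j}\le0$, a coordinate that reaches zero stays there. So $k(\tau)$ is nondecreasing and right-continuous.

Call a coordinate *inactive* if it is negative. On an interval starting at $\tau_0$ with constant profile $k$, equation (4) forces each inactive coordinate to equal

$$\max\{-1,\ y_{\ell j}(\tau_0)+\gamma_{\ell j}(k)(\tau-\tau_0)\}.$$

This formula constructs the schedule and proves uniqueness. In each unfinished layer, the first inactive coordinate has positive speed and immediately lies strictly above the next one, by Lemma 1. Part 1 follows.

**Step 2: Limits at a random time.** Fix $\bar\tau$, and interpolate $y^\varepsilon$ linearly between multiples of $1/T$. By Lemma 2, the interpolant has bounded expected squared $H^1[0,\bar\tau]$ norm. It differs from $y^\varepsilon$ by at most $\max_io_i/T$, which tends to zero in $L^2$. Thus $y^\varepsilon$ is tight in $C[0,\bar\tau]$ and its limit points are absolutely continuous. They have the required initial value, since the small singular values of $Z_0$ are of exact order $\varepsilon^{b/2}$ in probability.

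Let $S$ be uniform on $[0,\bar\tau]$ and independent of the process. For integers $t\ge1$, and each $\ell,j$, put

$$\Delta_t^\varepsilon=\big(\Psi(Z_{ST+t})-\Psi(Z_{ST})\big)/t.$$

Lemma 2 shows that $Z_{ST}$ is tight. With Cauchy–Schwarz, it also gives $\limsup_\varepsilon\mathbb E(\Delta_t^\varepsilon)^2\le C$, with $C$ independent of $t$. Along a subsequence, jointly in $t,\ell,j$,

$$(y^\varepsilon,S,Z_{ST},\Delta_t^\varepsilon)\Longrightarrow(y,S,Z^*,\Delta_t^*),$$

where $S$ is independent of the possibly random path $y$. Define $Y$ and $k(\cdot)$ from this path, and let $\kappa$ be the profile of $Z^*$.

The variable $\Delta_t^\varepsilon$ is a difference quotient of $\sum_{i\le j}y^\varepsilon_{\ell i}$ with step $t/T$. Take a bounded continuous functional $\Phi$ and $\chi\in C_c^1(0,\bar\tau)$, and move the difference quotient onto $\chi$. In the limit,

$$\mathbb E[\Phi(y)\chi(S)\Delta_t^*]=-\mathbb E[\Phi(y)\chi'(S)Y_{\ell j}(S)]=\mathbb E[\Phi(y)\chi(S)\dot Y_{\ell j}(S)].$$

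Hence $\mathbb E[\Delta_t^*\mid y,S]=\dot Y_{\ell j}(S)$ for every $t$.

Let $\mathcal C$ be a compact set of states with a common profile. Apply the Markov property at time $ST$, Lemma 3, and the portmanteau theorem on shrinking open neighborhoods of $\mathcal C$. For large $t$,

$$\mathbb P\big(Z^*\in\mathcal C,\ \Delta_t^*<\Lambda_{\ell j}(\kappa)-\eta\big)\le\eta.$$

The corresponding upper estimate holds on $\{y_{\ell j}(S)>-1\}$, because $y^\varepsilon_{\ell j}(S)>-1+\delta$ implies $\sigma_j^2/\varepsilon>\varepsilon^{-\delta}-1$. Exhaust the states of each profile by compact sets and let $t\to\infty$. The $\Delta_t^*$ are uniformly integrable, so

$$\dot Y_{\ell j}(S)\ge\mathbb E[\Lambda_{\ell j}(\kappa)\mid y,S],\quad\text{with equality where }y_{\ell j}(S)>-1.\tag{16}$$

**Step 3: Identification of the limit.** Tightness of $Z_{ST}$ and continuity of $y$ give $y\le0$. If $\sigma_j(Z^*_\ell)>0$, then $y_{\ell j}(S)=0$. Thus $\kappa_\ell\le k_\ell(S)$.

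On the event $k_\ell(S)=j\ge1$, the function $Y_{\ell j}$ attains its maximum at $S$, so $\dot Y_{\ell j}(S)=0$ almost surely. By (11) and (16), $\kappa_\ell\ge j$ there. We conclude that

$$\kappa=k(S)\quad\text{almost surely}.\tag{17}$$

Now (16) says that $\dot Y_{\ell j}\ge\Lambda_{\ell j}(k(\tau))$ almost everywhere, with equality where $y_{\ell j}>-1$. Subtracting consecutive equalities gives the first two cases of (4).

If $y_{\ell j}=-1$, let $i\le j$ be the first index with $y_{\ell i}=-1$. Both coordinates are at their minimum, so their derivatives vanish almost everywhere on this set. Therefore

$$0=\dot Y_{\ell i}-\dot Y_{\ell,i-1}\ge\gamma_{\ell i}(k(\tau))\ge\gamma_{\ell j}(k(\tau)),$$

with $Y_{\ell0}=0$. This is the third case of (4). Every limit point is thus the schedule, which proves part 2.

**Step 4: The law at a fixed time.** Let $\tau>0$ not be a jump time, and put $k=k(\tau)$. Choose $a\in(0,1)$ so that, near $\tau$, the profile is $k$ and all inactive coordinates are below $-a$. For small $\delta>0$, take $S$ uniform on $[\tau-2\delta,\tau-\delta]$. The conclusions above apply to this $S$ by conditioning.

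Let $\bar Z_0$ be the best approximation of $Z_{ST}$ of profile $k$. By part 2, $\|Z_{ST}-\bar Z_0\|\le Ce^{-aT}$ with probability tending to one. By (17), $\bar Z_0$ is tight within the set of states of profile exactly $k$.

Run the floorless process $\bar Z_t$ from $\bar Z_0$, using the Brownian motions that drive $Z_{ST+t}$. The coefficients of (8) and their first derivatives have polynomial growth. By Itô's formula there is a function $h(Z)=C(1+\|Z\|)^p$, independent of $\delta$ and $\varepsilon$, such that

$$\exp\Big(-\int_0^th(\bar Z_s)\,ds\Big)\big(\varepsilon+\|Z_{ST+t}-\bar Z_t\|^2\big)$$

is a nonnegative local supermartingale until the distance reaches one.

The ergodic theorem and locally uniform convergence in total variation give $\int_0^{2\delta T}h(\bar Z_s)ds\le2\delta T(\pi_k(h)+1)$ with probability tending to one. Choose $\delta$ with $2\delta(\pi_k(h)+1)\le a$. The maximal inequality then yields

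$$\sup_{t\le2\delta T}\|Z_{ST+t}-\bar Z_t\|^2=O_{\mathbb P}(e^{-aT}).$$

The elapsed time $(\tau-S)T$ lies in $[\delta T,2\delta T]$ and tends to infinity. The floorless process therefore equilibrates during it. For bounded Lipschitz $\varphi$, with $\mathcal F_t$ the filtration of the process, we obtain

$$\mathbb E\big[\varphi(X_{\tau T})\mid\mathcal F_{(\tau-2\delta)T}\big]\to\Pi_k(\varphi)\quad\text{in }L^1.$$

Since $\delta$ can be arbitrarily small, successive conditioning at $\tau_p,\dots,\tau_1$ proves (5). ∎

### A.6 Proof of Theorem 2

Fix the profile and layer. In dimension counts and indices, write $k$ for $k_\ell$. Let $j\ge1$ satisfy $k+j+2\le\min(m,n)$, and put $\bar\gamma_j=j^{-1}\sum_{i=1}^j\gamma_{k+i}^+$. We prove

$$\bar\gamma_j\,(N+j-1-\bar\gamma_j)\ge(m-k-j-1)(n-k-j-1).\tag{18}$$

**Passive columns.** Let $Z_t$ be the floorless process on $\Omega_k$. Carry $j$ more columns in layer $\ell$ by $w_t=G_tw_0$, and write $w=\binom pq$. Restrict to the set where $[Z_\ell,w]$ has full column rank, which is a $\mathcal G$-orbit of full measure.

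Each extended noise field moves $(P,p)$ by an amount depending only on $(Q,q)$, or the reverse. By Appendix A.1, the semigroup $\mathsf P_t$ of $(Z_t,w_t)$ is symmetric for the infinite measure $\mu=\pi_k\otimes dw$. Layer $\ell$ contributes to $\Gamma(h)$ the terms

$$\|(\nabla_Ph\,Q^\top+\nabla_ph\,q^\top)D_Q^{1/2}\|_F^2+\|(\nabla_Qh\,P^\top+\nabla_qh\,p^\top)D_P^{1/2}\|_F^2.\tag{19}$$

**A spectral bound.** Let $p_\perp$ and $q_\perp$ be the components orthogonal to $\operatorname{col}P$ and $\operatorname{col}Q$. These column spaces have dimension $k$ almost surely. The matrices $D_P,D_Q$ act as the identity on their orthogonal complements. Projecting on the right in (19) gives

$$\Gamma(h)\ge\|\nabla_ph\,q_\perp^\top\|_F^2+\|\nabla_qh\,p_\perp^\top\|_F^2.$$

This removes every derivative in $Z$, and with it the dependence on $U$. For fixed $Z$, apply (12) in $p_\perp$ with $\Sigma=q_\perp^\top q_\perp$, and symmetrically in $q_\perp$. The matrices $q_\perp^\top q_\perp(p_\perp^\top p_\perp)^{-1}$ and $p_\perp^\top p_\perp(q_\perp^\top q_\perp)^{-1}$ have reciprocal positive eigenvalues. The arithmetic–geometric mean inequality gives

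$$\mathcal E(h)\ge e_0\int h^2\,d\mu,\qquad e_0=\tfrac j2(m-k-j-1)(n-k-j-1).$$

**A weighted bound.** Let $s(w)=\frac12\log\det(I+w^\top w)$. The matrix $\nabla s\,w^\top=w(I+w^\top w)^{-1}w^\top$ lies between $0$ and $I$ and has rank at most $j$. Its off-diagonal blocks therefore have norm at most $1/2$ and rank at most $j$. By (19), $\Gamma(s)\le j/2$.

Following Davies (1992), use the identity $\mathcal E(e^{\theta s}h,e^{-\theta s}h)=\mathcal E(h)-\theta^2\int\Gamma(s)h^2d\mu$, first for bounded truncations of $s$. It gives

$$\|e^{-\theta s}\mathsf P_te^{\theta s}\|_{L^2(\mu)\to L^2(\mu)}\le e^{(\theta^2j/2-e_0)t}.\tag{20}$$

**Comparison with volume.** The flow $G_t$ is block triangular. One diagonal block is $H_t$. The other maps $Z_0$ to $Z_t$, so it has zero exponents by stationarity. By Oseledets' theorem (Arnold, 1998), the spectrum of $G_t$ consists of $k$ zeros and the $\gamma_i$. For almost every $w_0$, the singular values of $G_tw_0$ grow at the largest $j$ of these rates. Hence $s(w_t)/t\to j\bar\gamma_j$ almost surely, from $\mu$-almost every start.

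Let $\mathcal A=\{\|w\|\le1\}$ and $\mathcal B_t=\{|s-j\bar\gamma_jt|\le\eta t\}$. Then $\langle1_{\mathcal A},\mathsf P_t1_{\mathcal B_t}\rangle\to\mu(\mathcal A)>0$.

The integral $\int e^{-as}dw$ is finite for $a>N+j-1$, being the normalizer of a matrix $t$ density. So $\mu(\mathcal B_t)\le C_ae^{a(j\bar\gamma_j+\eta)t}$. For $\theta\ge0$, inequality (20) gives

$$\langle1_{\mathcal A},\mathsf P_t1_{\mathcal B_t}\rangle\le C\exp\Big(t\Big[\frac{\theta^2j}2-e_0-\theta(j\bar\gamma_j-\eta)+\frac a2(j\bar\gamma_j+\eta)\Big]\Big).$$

The bracket must be nonnegative. Take $\theta=\bar\gamma_j$, then let $\eta\downarrow0$ and $a\downarrow N+j-1$. This proves (18). Since $\gamma_{k+1}>0$, the case $j=1$ is (6).

**Square layers.** For $m=n$, inequality (18) reads

$$\Big(\bar\gamma_j-n-\frac{j-1}2\Big)^2\le\Big(k+\frac{3j+1}2\Big)\Big(2n-k-\frac{j+3}2\Big).$$

Taking $j=1$ gives $\gamma_{k+1}\le n+2\sqrt{nr}$. Taking $j=2(r-k)$ gives $\bar\gamma_j\ge n-\sqrt{7nr}$. For the latter $j$, monotonicity of the exponents gives $2\bar\gamma_j\le\gamma_{k+1}+\gamma_r^+$. Therefore

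$$\gamma_r^+\ge n-(2+2\sqrt7)\sqrt{nr}\ge n-8\sqrt{nr}>0,$$

and (7) follows. ∎

### A.7 Proofs of the corollaries

**Corollary 1.** By (5), the variables $\varphi(X_{\tau T})-\Pi_{k(\tau)}(\varphi)$ at two times have expected product tending to zero, for almost every pair of times. Integrate over the pair and use dominated convergence. ∎

**Corollary 2.** If $\tau<\tau_*$, then $y_{\ell r_\ell}(\tau)<0$ for some $\ell$. So $\sigma_{r_\ell}(Z_{\tau T,\ell})\to0$ in probability. This singular value is positive $\pi_{\mathbf r}$-almost surely, so the distance tends to one.

If $\tau>\tau_*$, Step 4 of Appendix A.5 with $k=\mathbf r$ gives $Z_{\tau T}\Rightarrow\pi_{\mathbf r}$. Consider the open set on which all $P_\ell$ and $Q_\ell$ have full column rank. It has full measure. On its compact subsets, the density relative to $\pi_{\mathbf r}$ solves a divergence-form parabolic equation that is uniformly elliptic, uniformly in $\varepsilon$. These densities have mass one, so the interior De Giorgi–Nash–Moser estimates make them locally bounded and equicontinuous. Weak convergence forces them to converge to one on this set, and Scheffé's lemma gives convergence in total variation.

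For square layers, (7) shows that each inactive coordinate rises from $-b$ to $0$ at a speed between $n-8\sqrt{nr}$ and $n+8\sqrt{nr}$. This locates the jumps. ∎
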